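\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Optimal Accuracy of Perturb-and-MAP\\ for Partition Function Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perturb-and-MAP methods estimate a partition function $Z$ by changing the unary potentials of a model and calling a MAP solver. Many such estimators exist, but the best accuracy that any of them can guarantee has been unknown. We determine it. For $n$ binary variables, Gumbel perturbations locate $\log Z$ in an interval of length $(1-\log 2)n+o(n)$. We prove that no randomized adaptive algorithm with $e^{o(n)}$ calls achieves a smaller constant. We obtain the exact constant for every alphabet size, and show that $Q$ calls shorten the interval by $\Theta(\sqrt{n\log Q})$. It follows that approximate counting and approximate sampling need exponentially many calls. If the perturbations may act on disjoint blocks of $k$ bits, the optimal length is $\Theta(n\log k/k)$ for large $k$.
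\end{abstract}

\section{Introduction}\label{sec:intro}
The partition function of a discrete probabilistic model is needed for likelihood-based learning, model comparison and the computation of marginals. Its exact evaluation is intractable in general. Finding a most probable configuration, the maximum a posteriori (MAP) problem, is often much easier. Graph cuts, matching algorithms and integer programming solve large instances, and they continue to apply when the unary potentials are changed. It is therefore natural to ask how well a partition function can be estimated from such a solver alone.

Perturb-and-MAP methods add random unary potentials and record the optimal value \cite{papandreou}. \cite{hazan12} shows that Gumbel perturbations give an upper bound on $\log Z$, and also treats perturbations on blocks of variables. \cite{hazan13} adds lower bounds and a rejection sampler. \cite{balog} embeds the Gumbel bound in a one-parameter family, and \cite{kuck} derives two-sided bounds from Rademacher perturbations. Adaptive methods that combine perturbation with branching are given in \cite{maddison,kim}. The same question was studied earlier for counting a set that is given by a linear optimization oracle \cite{bs01}.

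Closest to our work, \cite{bs07} asks which distribution of independent, identically distributed weights gives the best estimate of the size of a set family. It finds the logistic distribution, which is the binary form of Gumbel noise. That comparison is among estimators that average the optimal value. It does not cover an algorithm that chooses each perturbation after seeing the earlier maximizers. Lower bounds for adaptive algorithms are known for the weaker oracle that tests whether a set meets a subcube \cite{ron}.

Much better accuracy is possible with additional resources. A solver that accepts long parity constraints yields a constant-factor approximation with polynomially many calls \cite{stockmeyer,ermon}, but such constraints usually destroy the structure that made MAP easy. For log-supermodular models, where perturb-and-MAP is analyzed in \cite{shpakova}, \cite{liuyin} recently obtained approximate counting in subexponential time. To our knowledge it was open whether adaptive unary perturbations can give error $o(n)$ in $\log Z$ on every model, and, if they cannot, what the best error is.

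In this work we settle both questions. We measure accuracy by the length of an interval that contains $\log Z$ with probability $3/4$. For $n$ variables with $q$ states each, the results are as follows:
\begin{itemize}
\item[a.] With $e^{o(n)}$ calls the optimal length is $c_qn+o(n)$, for an explicit constant $c_q$ with $c_2=1-\log2$ and $c_q=\log\log q+O(1)$. One call with Gumbel noise attains it.
\item[b.] With $Q$ calls, up to a small exponential, the optimal length is $c_qn-\Theta(\sqrt{n\log Q})$.
\item[c.] For binary variables, approximating $Z$ within a factor of two takes between $\Omega(1.11^n)$ and $O(1.36^n)$ calls. The lower bound also holds for approximate sampling.
\item[d.] With perturbations on disjoint blocks of $k$ bits, chosen anew in each call, the optimal length is $\Theta(n\log k/k)$.
\end{itemize}
The upper bounds use known estimators and elementary arguments. The main contribution is the matching lower bound, which hides a large random half-space behind a small fixed set. It holds for algorithms with unlimited computation.

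\section{Preliminary}\label{sec:prelim}
This section defines the query model and then collects the facts about Gumbel variables that we use. Logarithms are natural. Unless stated otherwise, constants may depend on the alphabet size $q$ and the block size $k$, and on nothing else.

\subsection{Models and MAP Queries}
Let $\Aa$ be an alphabet of size $q\ge2$. A \emph{model} is a function $\theta:\Aa^n\to\RR\cup\{-\infty\}$ that is finite somewhere. Its partition function is $Z=\sum_{\x}e^{\theta(\x)}$ and its Gibbs distribution is $e^{\theta}/Z$. We identify a nonempty set $F\subseteq\Aa^n$ with the model that equals $0$ on $F$ and $-\infty$ elsewhere, so that $Z=|F|$.

A \emph{query of order $k$} is a function
\begin{equation}
 w(\x)=\sum_{I\in\mathcal P}w_I(\x_I),\qquad w_I:\Aa^I\to\RR\cup\{-\infty\},
\end{equation}
where $\mathcal P$ is a partition of the variables into blocks of size at most $k$. Queries of order one are called \emph{unary}. The value $-\infty$ allows variables to be clamped. The oracle returns the lexicographically first maximizer $\x$ of $\theta+w$ together with $\theta(\x)$, or reports that the maximum is $-\infty$. A probability distribution on $\Aa^n$ is \emph{$k$-factorized} if it is a product over the blocks of such a partition.

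Let $\Delta_k(n,Q)$ be the infimum of all $\Delta$ for which some randomized adaptive algorithm, with at most $Q$ queries of order $k$, outputs a number $L$ such that
\begin{equation}
 \Pr(L\le\log Z\le L+\Delta)\ge 3/4\qquad\text{for every model }\theta .
\end{equation}
We write $\Delta(n,Q)=\Delta_1(n,Q)$.

\subsection{Gumbel Variables}
Let $\gamma$ be a Gumbel variable with scale one and mean zero. Thus $e^{\gamma}$ is a constant multiple of $1/E$, with $E$ standard exponential, and $\E e^{\alpha\gamma}<\infty$ for $\alpha<1$. For independent copies $(\gamma(a))_{a\in\Aa}$ and any $h:\Aa\to\RR\cup\{-\infty\}$ that is finite somewhere, we have the max-stability identity
\begin{equation}\label{eq:stable}
 \max_a\{h(a)+\gamma(a)\}\ \overset{d}{=}\ \gamma+\log\sum_ae^{h(a)} .
\end{equation}
Our results are expressed through
\begin{equation}\label{eq:constants}
 S=\log\Big(\frac1q\sum_ae^{\gamma(a)}\Big),\qquad c_q=\E S,\qquad
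 \Lambda(\alpha)=\log\frac{\E e^{\alpha S}}{\E e^{\alpha\gamma}} .
\end{equation}
The next lemma is proved in Appendix~\ref{app:constants}.

\begin{lem}\label{lem:constants}
The function $\Lambda$ is analytic on $(-1,1)$, with $\Lambda(0)=0$, $\Lambda'(0)=c_q>0$ and $\Lambda''(0)<0$. For $q=2$ we have $c_2=1-\log2$ and $e^{\Lambda(1/2)}=\pi/\sqrt8$. As $q\to\infty$, $c_q=\log\log q+O(1)$ with an absolute constant.
\end{lem}

\section{Power Means of Perturbed MAP Values}\label{sec:algorithm}
In this section we describe the estimators that turn out to be optimal. We first bound their bias on both sides and then count the queries they need.

\subsection{Algorithm Development}
Draw independent Gumbel variables $\gamma_i(a)$ for all variables $i$ and states $a$. One unary query gives
\begin{equation}
 M=\max_{\x}\Big\{\theta(\x)+\sum_{i=1}^n\gamma_i(x_i)\Big\}.
\end{equation}
Define
\begin{equation}
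 U_0=\E M,\qquad U_\alpha=\frac1\alpha\Big(\log\E e^{\alpha M}-n\log\E e^{\alpha\gamma}\Big),\quad 0<\alpha<1 .
\end{equation}
That these quantities are upper bounds on $\log Z$ is known, from \cite{bs07,hazan12} for $U_0$ and from \cite{balog} for $U_\alpha$. We include the short proof together with a bound in the other direction.

\begin{prop}\label{prop:bias}
For every model and every $\alpha\in(0,1)$,
\begin{equation}\label{eq:bias}
 0\le U_0-\log Z\le c_qn,\qquad 0\le U_\alpha-\log Z\le \frac{n\Lambda(\alpha)}{\alpha}.
\end{equation}
\end{prop}

\begin{proof}
For a prefix $v$, let $Z(v)$ be the sum of $e^{\theta}$ over its completions. Choose $X_1,\dots,X_n$ in turn, with $X_i$ maximizing $\log Z(X_{<i},a)+\gamma_i(a)$ over $a$. By \eqref{eq:stable}, the variable
\[
 G_i=\log Z(X_{\le i})-\log Z(X_{<i})+\gamma_i(X_i)
\]
is Gumbel conditionally on $\gamma_1,\dots,\gamma_{i-1}$. Hence $G_1,\dots,G_n$ are independent Gumbel variables. Their sum telescopes, so $M\ge\log Z+\sum_iG_i$. This gives both lower bounds.

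For the upper bounds, let $S_i$ be the variable $S$ of \eqref{eq:constants} formed from $\gamma_i$. Let $\mathcal G$ record, for each $i$, the unordered set of values $\{\gamma_i(a)\}_a$. Given $\mathcal G$, these values are assigned to the states by independent uniform permutations. Therefore
\[
 \E[e^M\mid\mathcal G]\le\sum_{\x}e^{\theta(\x)}\prod_i\E[e^{\gamma_i(x_i)}\mid\mathcal G]=Z\exp\Big(\sum_iS_i\Big).
\]
The conditional Jensen inequality for $\log t$ and $t^\alpha$ now gives $\E M\le\log Z+c_qn$ and $\E e^{\alpha M}\le Z^\alpha(\E e^{\alpha S})^n$.
\end{proof}

The algorithm replaces the expectation in $U_0$ or $U_\alpha$ by an average over independent queries.

\begin{prop}\label{prop:upper}
We have $\Delta(n,1)\le c_qn+O(\sqrt n)$. Moreover, there is a constant $K$ such that
\begin{equation}\label{eq:upper}
 \Delta(n,Q)\le\frac{n\Lambda(\alpha)+\log3}{\alpha}
 \qquad\text{if }0<\alpha\le\tfrac14\text{ and }Q\ge16e^{K\alpha^2n}.
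\end{equation}
\end{prop}

\begin{proof}
Let $d_i=\E[M\mid\gamma_{\le i}]-\E[M\mid\gamma_{<i}]$. Replacing $\gamma_i$ by an independent copy $\gamma_i'$ changes $M$ by at most $\|\gamma_i\|_\infty+\|\gamma_i'\|_\infty$. Thus $|d_i|\le R_i:=\|\gamma_i\|_\infty+\E\|\gamma_i\|_\infty$, and $R_i$ is independent of $\gamma_{<i}$. In particular
\begin{equation}\label{eq:variance}
 \Var M\le n\,\E R_1^2 .
\end{equation}
The first claim follows from Chebyshev's inequality and \eqref{eq:bias}.

Put $K=2\E[R_1^2e^{R_1/2}]$, which is finite. Since $e^u\le1+u+\frac12u^2e^{|u|}$, for $\alpha\le1/4$ we have $\E[e^{2\alpha d_i}\mid\gamma_{<i}]\le1+K\alpha^2$. With Jensen's inequality this gives
\[
 \frac{\E e^{2\alpha M}}{(\E e^{\alpha M})^2}\le\E e^{2\alpha(M-\E M)}\le e^{K\alpha^2n}.
\]
By Chebyshev's inequality, the average of $Q$ copies of $e^{\alpha M}$ lies between $\frac12$ and $\frac32$ times its mean with probability at least $3/4$. This locates $U_\alpha$ in an interval of length $(\log3)/\alpha$, and \eqref{eq:bias} gives \eqref{eq:upper}.
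\end{proof}

\subsection{Remarks on the Estimators}
The estimators above are not adaptive, and they discard the maximizers. A general query algorithm can do much more. It can evaluate $\theta$ at any point, clamp variables, list the best configurations in order, and fit new perturbations to the configurations it has seen. The next section shows that none of this improves the constant $c_q$.

\section{Optimality among Adaptive Algorithms}\label{sec:lower}

\begin{thm}\label{thm:main}
Fix $q\ge2$. There is a constant $C$ such that, for all $n,Q\ge1$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:lower}
 \Delta(n,Q)\ge\frac{n\Lambda(\alpha)-\log(4Q)}{\alpha}-C\sqrt n .
\end{equation}
This holds even if the model is promised to be a set. There are also positive constants $b_1,b_2,\eta,Q_0$ such that
\begin{equation}\label{eq:main}
 c_qn-b_1\sqrt{n\log Q}\ \le\ \Delta(n,Q)\ \le\ c_qn-b_2\sqrt{n\log Q}
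 \qquad\text{for }Q_0\le Q\le e^{\eta n}.
\end{equation}
In particular, $\Delta(n,Q)/n\to c_q$ whenever $1\le Q\le e^{o(n)}$.
\end{thm}

The proof uses three lemmas, which we state for a general order $k$ because Section~\ref{sec:alt} needs them in that form. A \emph{threshold set} is a set $\{\x:w(\x)>\tau\}$, where $w$ is a real-valued query of order $k$ and $\tau\in\RR$. The first lemma is the standard construction of an $\varepsilon$-net \cite{haussler}.

\begin{lem}\label{lem:net}
There is a constant $C_1$ such that, for every $\varepsilon\in(0,1/2]$, some nonempty set $D$ with $|D|\le C_1n^2/\varepsilon$ meets every threshold set of size at least $\varepsilon q^n$.
\end{lem}

\begin{proof}
For a fixed partition, the functions $w-\tau$ lie in a linear space of dimension at most $nq^k$. Their positivity sets have VC dimension at most $nq^k$, so by the Sauer--Shelah lemma there are at most $(q^n+1)^{nq^k}$ of them. There are at most $n^n$ partitions. Hence there are at most $e^{C_0n^2}$ threshold sets, for a constant $C_0$. A sample of $m$ independent uniform points misses a given set of size at least $\varepsilon q^n$ with probability at most $e^{-\varepsilon m}$. Take $m=\lceil(C_0n^2+1)/\varepsilon\rceil$ and apply the union bound.
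\end{proof}

The second lemma covers a threshold set by a factorized distribution. It makes no assumption on the sizes of the weights.

\begin{lem}\label{lem:cover}
There is a constant $C_2$ such that every threshold set $B$ with $0<|B|\le q^n/2$ admits a $k$-factorized distribution $r$ with
\[
 r(\x)\ge\frac{e^{-C_2\sqrt n}}{|B|}\qquad\text{for all }\x\in B .
\]
\end{lem}

\begin{proof}
Write $B=\{w>\tau\}$ and let $r_\beta\propto e^{\beta w}$, which is $k$-factorized. We have $r_0(B)\le1/2$. Since $B$ contains all maximizers of $w$, also $r_\beta(B)\to1$ as $\beta\to\infty$. By continuity there is $\beta\ge0$ for which $r=r_\beta$ satisfies $r(B)=1/2$.

For $\bm X\sim r$, the variable $-\log r(\bm X)$ is a sum of at most $n$ independent terms. Each has second moment at most $q^k$, because $u\log^2u\le1$ on $[0,1]$. Let $\mu$ be the mean of this sum and let $t=2\sqrt{q^kn}$. By Chebyshev's inequality, the set $T=\{\x:|\log r(\x)+\mu|\le t\}$ has $r(T)\ge3/4$.

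It follows that $r(T\cap B)\ge1/4$, and so $|B|\ge\frac14e^{\mu-t}$. It also follows that there is a point $\y\in T\setminus B$. Every $\x\in B$ has $w(\x)>w(\y)$, and hence
\[
 r(\x)\ge r(\y)\ge e^{-\mu-t}\ge\frac{e^{-2t}}{4|B|}. \qedhere
\]
\end{proof}

The third lemma reduces the lower bound to an inequality about two factorized distributions.

\begin{lem}\label{lem:hide}
There is a constant $C$ with the following property. Let $p_1,\dots,p_n$ be independent, identically distributed random probability vectors on $\Aa$ with positive entries, and put $p(\x)=\prod_ip_i(x_i)$. Suppose that $\alpha\in(0,1)$ and $\lambda\in\RR$ satisfy
\begin{equation}\label{eq:overlap}
 \E\Big[\Big(\max_{\x}\,q^np(\x)r(\x)\Big)^{\alpha}\Big]\le e^{-\lambda}
 \qquad\text{for every $k$-factorized }r .
\end{equation}
Let $g\ge0$ be such that $\delta:=\exp(\alpha(g+C\sqrt n)-\lambda)<1$. Then there are a fixed nonempty set $D$ and a random set $A$ such that
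\begin{itemize}
\item[(i)] $|A|\ge e^g|D|$ with probability at least $9/10$;
\item[(ii)] each fixed query of order $k$ has different answers on $D$ and on $D\cup A$ with probability at most $\delta$.
\end{itemize}
Consequently, for every $Q\ge1$,
\begin{equation}\label{eq:general}
 \Delta_k(n,Q)\ge\frac{\lambda-\log(4Q)}{\alpha}-C\sqrt n .
\end{equation}
\end{lem}

\begin{proof}
Put $s=\sqrt{20qn}$, and choose $C$ so that for all $n\ge1$
\begin{equation}\label{eq:C}
 C\sqrt n\ge2s+C_2\sqrt n+\log(4C_1n^2).
\end{equation}

We first construct $A$. Draw $p$, and then draw $\bm X\sim p$. The variable $-\log p(\bm X)$ is a sum of $n$ independent terms, each with second moment at most $q$. Let $H$ be its mean over both draws, and define
\[
 A=\{\x:p(\x)\ge e^{-H-s}\},\qquad T=\{\x:|\log p(\x)+H|\le s\}\subseteq A .
\]
Chebyshev's inequality gives $\E[1-p(T)]\le1/20$. By Markov's inequality, $p(T)\ge1/2$ with probability at least $9/10$. On that event $|A|\ge|T|\ge\frac12e^{H-s}$.

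Next we construct $D$. Taking $r$ uniform in \eqref{eq:overlap} and applying Jensen's inequality, we get
\[
 H\ge-\E\log\max_{\x}p(\x)\ge\lambda/\alpha>g+C\sqrt n,
\]
where the last step is the assumption $\delta<1$. By \eqref{eq:C}, the number
\[
 \varepsilon=2C_1n^2e^{g+s-H}
\]
is therefore at most $1/2$. Let $D$ be the set of Lemma~\ref{lem:net} for this $\varepsilon$. Then $|D|\le\frac12e^{H-s-g}$, which proves (i).

To prove (ii), we may assume that the query $w$ is real-valued and injective on $\Aa^n$. Indeed, replace each $-\infty$ by a sufficiently negative number, and add a sufficiently small unary term that decreases strictly along the lexicographic order. These changes depend only on $w$. On any set, the answer to the new query determines the answer to the old one.

Let $B=\{\x:w(\x)>\max_Dw\}$. The two answers can differ only if $A$ meets $B$, so assume $B\neq\emptyset$. This threshold set misses $D$, and hence $|B|<\varepsilon q^n$. Let $r$ be the distribution given by Lemma~\ref{lem:cover}. It depends on $w$ and $D$, but not on $p$. Any $\x\in A\cap B$ satisfies
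\[
 q^np(\x)r(\x)\ge\frac{e^{-H-s-C_2\sqrt n}}{\varepsilon}
 =\frac{e^{-g-2s-C_2\sqrt n}}{2C_1n^2}\ge e^{-g-C\sqrt n}.
\]
By \eqref{eq:overlap} and Markov's inequality, such a point exists with probability at most $\delta$. This proves (ii).

Finally, let $g$ be the right-hand side of \eqref{eq:general}, which we may assume to be positive. Then $\delta=1/(4Q)$. Suppose that an algorithm with $Q$ queries achieves a length $\Delta<g$. Run it on $D$ and on $D\cup A$ with the same random coins. The queries of the run on $D$ are independent of $A$. By (ii) and the union bound, with probability at least $3/4$ all of them have the same answers on $D\cup A$, and then the two runs coincide. Each run is correct with probability at least $3/4$, and (i) fails with probability at most $1/10$. Since $\frac14+\frac14+\frac14+\frac1{10}<1$, all four events can occur together. One interval of length $\Delta$ then contains both $\log|D|$ and $\log|D\cup A|\ge\log|D|+g$, which is a contradiction.
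\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k=1$. Reweight the joint law of $(\gamma(a))_{a\in\Aa}$ by the density $e^{\alpha S}/\E e^{\alpha S}$, and denote expectation under the new law by $\widetilde\E$. Let each $p_i$ be distributed as the probability vector
\[
 p_1(a)=\frac{e^{\gamma(a)}}{\sum_be^{\gamma(b)}}=\frac{e^{\gamma(a)-S}}{q}
\]
under the new law. For every probability vector $r_1$ on $\Aa$, the density cancels the normalization, and \eqref{eq:stable} gives
\begin{equation}\label{eq:equalizer}
 \widetilde\E\Big[\Big(\max_a\,q\,p_1(a)r_1(a)\Big)^\alpha\Big]
 =\frac{\E\exp\big(\alpha\max_a\{\gamma(a)+\log r_1(a)\}\big)}{\E e^{\alpha S}}
 =\frac{\E e^{\alpha\gamma}}{\E e^{\alpha S}}=e^{-\Lambda(\alpha)} .
\end{equation}
For a fully factorized $r$, the maximum in \eqref{eq:overlap} is a product of $n$ independent maxima of this kind. So \eqref{eq:overlap} holds with $\lambda=n\Lambda(\alpha)$, and \eqref{eq:general} becomes \eqref{eq:lower}. Only sets were used as models.

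By Lemma~\ref{lem:constants}, there are $\alpha_0\in(0,1/4]$ and $\kappa_1,\kappa_2>0$ such that
\[
 c_q-\kappa_1\alpha\le\frac{\Lambda(\alpha)}{\alpha}\le c_q-\kappa_2\alpha\qquad\text{for }0<\alpha\le\alpha_0 .
\]
Let $\eta=\alpha_0^2\min\{1,K\}$. The choice $\alpha=\sqrt{\log Q/n}$ in \eqref{eq:lower} gives the left inequality in \eqref{eq:main}. For the right inequality, take $\alpha=\sqrt{\log(Q/16)/(Kn)}$ in \eqref{eq:upper}. If $Q_0$ is large enough, then $\kappa_2\alpha^2n\ge2\log3$, and so $\Delta(n,Q)\le c_qn-\kappa_2\alpha n/2$. The last claim follows from \eqref{eq:main}, the bound on $\Delta(n,1)$ in Proposition~\ref{prop:upper}, and monotonicity in $Q$.
\end{proof}

\begin{rem}
The two bounds meet because max-stability serves both sides. In Proposition~\ref{prop:bias} it makes the law of $G_i$ the same for every model. In \eqref{eq:equalizer} it makes the moment the same for every query. For $q=2$ and $\alpha\to0$, the set $A$ is a half-space with independent logistic coefficients and $e^{n/2+o(n)}$ points. The set $D$ that hides it has $(2/\sqrt e)^{n+o(n)}$ points, and the ratio of the two sizes is $(e/2)^{n+o(n)}$.
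\end{rem}

\section{Alternative Tasks and Perturbations}\label{sec:alt}
Theorem~\ref{thm:main} leaves two ways to gain accuracy, which are to make exponentially many queries or to perturb larger blocks. This section quantifies both. Put $\Lambda^*=\sup_{0<\alpha<1}\Lambda(\alpha)$, which is positive by Lemma~\ref{lem:constants}.

\begin{cor}\label{cor:count}
The following statements hold for unary queries.
\begin{itemize}
\item[(i)] Estimating $Z$ within a factor of two, with probability $3/4$, requires $\exp(\Lambda^*n-O(\sqrt n))$ queries.
\item[(ii)] Fix $0\le\rho<\Lambda^*$. For every sampler with at most $e^{\rho n}$ queries, there is a model on which its output is at total variation distance $1-e^{-\Omega(n)}$ from the Gibbs distribution. The implied constant depends on $\rho$.
\item[(iii)] For $\xi\in(0,1)$, $n^{O(1)}e^{c_qn}/\xi^2$ queries suffice to estimate $Z$ within relative error $\xi$, with probability $3/4$.
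\end{itemize}
For $q=2$ we have $e^{\Lambda^*}\ge\pi/\sqrt8>1.11$ and $e^{c_2}=e/2<1.36$. As $q\to\infty$, $\Lambda^*/c_q\to1$.
\end{cor}

\begin{proof}
Part (i) is \eqref{eq:lower} with $\Delta(n,Q)\le2\log2$, since $C$ does not depend on $\alpha$.

For (ii), choose $\alpha$ with $\Lambda(\alpha)>\rho$. Apply Lemma~\ref{lem:hide} with $\lambda=n\Lambda(\alpha)$ and $g=(\Lambda(\alpha)-\rho)n/2$, so that $(e^{\rho n}+1)\delta=e^{-\Omega(n)}$. Append to the sampler one query that clamps all variables to its output. If the run on $D\cup A$ outputs a point of $A\setminus D$, then some query of the run on $D$ has different answers on the two sets. This has probability $e^{-\Omega(n)}$. By averaging, there is a value of $A$ with $|A|\ge e^g|D|$ for which the output lies in $A\setminus D$ with probability $e^{-\Omega(n)}$. The uniform distribution on $D\cup A$ gives that set mass at least $1-e^{-g}$.

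For (iii) we combine the self-reducibility of the Gumbel bound \cite{hazan13} with a random-tree estimator in the style of \cite{knuth}. For a prefix $v$, let $M(v)$ and $U(v)$ be the quantities $M$ and $U_0$ for the remaining variables when $v$ is clamped. Prefixes with $Z(v)=0$ are recognized by one query and discarded. Jensen's inequality and \eqref{eq:stable} give
\[
 U(v)=\E\max_a\{\gamma(a)+M(va)\}\ge\E\max_a\{\gamma(a)+U(va)\}=\log\sum_ae^{U(va)} .
\]
Hence the sum of $e^{U(v)}$ over the prefixes of any one length is at most $e^{U(\emptyset)}$.

By \eqref{eq:variance}, a median of means with $n^{O(1)}$ queries gives an estimate $\widehat U(v)$ that is within $1$ of $U(v)$, except with probability $q^{-n}/100$. We compute each estimate when it is first needed and store it. For the analysis, regard all of them as drawn in advance. With probability at least $49/50$ they are all accurate, and we condition on such values. Define $\pi(\emptyset)=1$ and
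\[
 \pi(va)=\min\big\{\pi(v),\ \exp\big(\widehat U(va)-\widehat U(\emptyset)+c_qn+2\big)\big\}.
\]
Proposition~\ref{prop:bias} and induction give
\[
 Z(v)/Z\le\pi(v)\le e^{c_qn+4}\,e^{U(v)-U(\emptyset)} .
\]

Grow a random tree from the root, keeping each child $va$ of a kept prefix $v$ independently with probability $\pi(va)/\pi(v)$. A prefix $v$ is kept with probability $\pi(v)$, so the expected size of the tree is at most $(n+1)e^{c_qn+4}$. Let $Y$ be the sum of $e^{\theta(\x)}/\pi(\x)$ over the kept complete configurations. Then $\E Y=Z$. Two configurations $\x,\y$ with longest common prefix $v$ are both kept with probability $\pi(\x)\pi(\y)/\pi(v)$. Therefore
\[
 \E Y^2\le\sum_v\frac{Z(v)^2}{\pi(v)}\le Z\sum_vZ(v)=(n+1)Z^2 .
\]
Average $\lceil20(n+1)/\xi^2\rceil$ independent copies of $Y$, and abort if the total size of the trees exceeds $20$ times the bound on its mean. The failure probability is at most $\frac1{50}+\frac1{20}+\frac1{20}<\frac14$.

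The binary values come from Lemma~\ref{lem:constants}. Parts (i) and (iii) imply $\Lambda^*\le c_q$. Jensen's inequality gives $\Lambda(\alpha)\ge\alpha c_q-\log\E e^{\alpha\gamma}$ for each fixed $\alpha\in(0,1)$. Since $c_q\to\infty$, it follows that $\Lambda^*/c_q\to1$.
\end{proof}

\begin{cor}\label{cor:block}
Let $q=2$. There is an absolute constant $C'$ such that, for every fixed $k\ge1$ and $1\le Q\le e^{o(n)}$,
\[
 \frac{\log k-C'}{4k}\,n-o(n)\ \le\ \Delta_k(n,Q)\ \le\ \frac{\log k+C'}{k}\,n+o(n).
\]
\end{cor}

\begin{proof}
For the upper bound, group the bits into $\lceil n/k\rceil$ variables with $2^k$ states, padding the last one with forbidden states. Apply Proposition~\ref{prop:upper}, and note that $c_{2^k}=\log k+O(1)$ by Lemma~\ref{lem:constants}.

For the lower bound we verify \eqref{eq:overlap} with $\alpha=1/2$. Let each $p_i$ be $(\frac23,\frac13)$ or $(\frac13,\frac23)$ with equal probability. On a group of $m$ bits, $p(\x)=u(\x\oplus\z)$, where $\z$ is uniform and $u(\y)=(2/3)^m2^{-|\y|}$. List the values of $u$ as $u_1\ge u_2\ge\cdots$. If $u_j$ belongs to a point of Hamming weight $t$, then
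\[
 ju_j\le\sum_{l\le t}\binom ml\Big(\frac23\Big)^m2^{-t}
 =\sum_{l\le t}2^{l-t}\Pr\big(\mathrm{Bin}(m,\tfrac13)=l\big)\le\frac b{\sqrt m}
\]
for an absolute constant $b$. Summing over $j$, every set $F\subseteq\{0,1\}^m$ satisfies $\sum_{\y\in F}\sqrt{u(\y)}\le2\sqrt b\,m^{-1/4}\sqrt{|F|}$.

Let $r$ be any distribution on the group. Partition the values of $\z$ into cells $F_{\x}$ according to the maximizer $\x$ of $u(\x\oplus\z)r(\x)$. The Cauchy--Schwarz inequality and $\sum_{\x}|F_{\x}|=2^m$ give
\begin{align}
 \E\Big[\Big(\max_{\x}2^mp(\x)r(\x)\Big)^{1/2}\Big]
 &=2^{-m/2}\sum_{\x}\sqrt{r(\x)}\sum_{\z\in F_{\x}}\sqrt{u(\x\oplus\z)}\nonumber\\
 &\le2\sqrt b\,m^{-1/4}\,2^{-m/2}\sum_{\x}\sqrt{r(\x)|F_{\x}|}
 \le2\sqrt b\,m^{-1/4}.\label{eq:group}
\end{align}
The left-hand side is also at most $1$. This follows by bounding the maximum by the sum, and using Jensen's inequality and $\E p(\x)=2^{-m}$.

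We may assume $2\sqrt b\,k^{-1/4}<1$, since otherwise the claim is trivial for large $C'$. Given a $k$-factorized distribution, merge its blocks greedily into groups with sizes in $[k,2k)$ and at most one smaller group. There are at least $(n-k)/(2k)$ groups of the first kind. Multiplying the bounds over the groups proves \eqref{eq:overlap} with
\[
 \lambda=\frac{n-k}{2k}\Big(\frac14\log k-\log(2\sqrt b)\Big).
\]
The claim follows from \eqref{eq:general}.
\end{proof}

\section{Conclusion}
We have determined how accurately a partition function can be estimated from a MAP solver that accepts unary perturbations. With subexponentially many calls the optimal interval for $\log Z$ has length $c_qn+o(n)$, and the Gumbel estimator attains it. Counting and sampling need exponentially many calls. Three finer quantities remain undetermined: the constant in the $\sqrt{n\log Q}$ term, the exact counting exponent between $\Lambda^*$ and $c_q$ for fixed $q$, and the constant in Corollary~\ref{cor:block}.

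\appendices
\section{Related Methods}
The lower bounds cover every method that reaches the model only through the queries of Section~\ref{sec:prelim}. This includes the unary estimators of \cite{bs01,bs07,hazan12,balog,kuck}, their clamped variants, and the rejection sampler of \cite{hazan13}. It also includes branching methods such as \cite{maddison,kim} when their bounds are MAP values on subcubes. For binary sets, a unary query is linear optimization over a $0/1$ polytope, so the results apply to counting the vertices of such a polytope from its optimization oracle.

The bounds do not cover methods that add overlapping factors or auxiliary variables, such as hashing \cite{stockmeyer,ermon}. Nor do they cover methods that use further structure of the model. In particular, Corollary~\ref{cor:count} shows that a subexponential algorithm like that of \cite{liuyin} cannot be obtained from unary MAP queries for arbitrary models.

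\section{Proof of Lemma~\ref{lem:constants}}\label{app:constants}
Since $|S|\le\max_a|\gamma(a)|$, both moment generating functions in \eqref{eq:constants} are finite on $(-1,1)$. Hence $\Lambda$ is analytic there, with $\Lambda(0)=0$, $\Lambda'(0)=c_q$ and $\Lambda''(0)=\Var S-\Var\gamma$. The inequality of arithmetic and geometric means gives $S>\frac1q\sum_a\gamma(a)$ almost surely, so $c_q>0$.

Let $\gamma'(\cdot)$ be an independent Gumbel vector with corresponding variable $S'$, and put $J=\max_a\{\gamma(a)+\gamma'(a)\}-\log q$. By \eqref{eq:stable}, given $\gamma(\cdot)$ the variable $J-S$ is Gumbel, and given $\gamma'(\cdot)$ so is $J-S'$. Thus $\Var J=\Var S+\Var\gamma$, and $J$ has covariance $\Var S$ with each of $S$ and $S'$. Consequently
\[
 \Var(J-S-S')=\Var J-2\Var S=\Var\gamma-\Var S .
\]
The variable $J-S-S'$ is a nonconstant continuous function of the two vectors, whose joint density is positive. Its variance is therefore positive, and $\Lambda''(0)<0$.

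Let $E_1,\dots,E_q$ be independent standard exponential variables and put $W=\frac1q\sum_a1/E_a$. Then $e^{\Lambda(\alpha)}=\E W^\alpha/\Gamma(1-\alpha)$, and $c_q$ equals $\E\log W$ minus Euler's constant. For $q=2$, write $(E_1,E_2)=(GV,G(1-V))$, with $G\sim\mathrm{Gamma}(2)$ and $V$ uniform on $(0,1)$, independent of each other. Then $W=1/(2GV(1-V))$, and
\[
 e^{\Lambda(\alpha)}=\frac{2^{-\alpha}\,\Gamma(2-\alpha)\,\Gamma(1-\alpha)}{\Gamma(2-2\alpha)}
 =\frac{2^{1-\alpha}\,\Gamma(2-\alpha)^2}{\Gamma(3-2\alpha)} .
\]
At $\alpha=1/2$ this equals $\pi/\sqrt8$. With $\psi$ the digamma function, $\Lambda'(0)=-\log2-2\psi(2)+2\psi(3)=1-\log2$.

For large $q$, split $W=W_1+W_2$, where $W_1$ collects the terms with $E_a\ge1/q$. With absolute constants,
\[
 \E W_1=\int_{1/q}^\infty\frac{e^{-t}}t\,dt=\log q+O(1),\qquad
 \Var W_1\le\frac1q\int_{1/q}^\infty\frac{dt}{t^2}=1,\qquad
 \E\sqrt{W_2}\le q\int_0^{1/q}\frac{dt}{\sqrt{qt}}=2 .
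\]
Hence $\E\log W\le2\log\E\sqrt W\le2\log(\sqrt{\E W_1}+2)=\log\log q+O(1)$. In the other direction, Chebyshev's inequality gives $W\ge\frac12\log q$ with probability $1-O(\log^{-2}q)$. The negative part of $\log W$ is at most $1/W\le\frac1q\sum_aE_a$, which has mean one. Therefore $\E\log W\ge\log\log q-O(1)$. \qed

\end{document}
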